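# Likelihood Barriers in Modality-Constrained Density Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The deformable template estimator `dtcode` of Dasgupta, Pati, Jermyn, and Srivastava (2021) fits a density with exactly $M$ modes by optimizing template heights and $J$ Fourier coefficients of a warping function. Its theory concerns the global maximum of the likelihood, whereas its implementation relies on local optimization. This article gives a lower bound for that optimization problem. Consider any $C^3$ density with $M\ge2$ modes, nondegenerate interior critical points, and regularly decaying tails. For all large even $J$, the population likelihood has at least $F_{2M-1}-1$ traps, where $F_j$ is the $j$th Fibonacci number. Every density in a trap is at least a fixed Hellinger distance from the truth, and the log-likelihood that must be given up to escape has order exactly $(\log J/J)^3$. If also $J=O(n^{1/4})$, the likelihood of $n$ observations has the same traps with probability tending to one, behind barriers of order at least $n(\log J/J)^3$.

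**KEYWORDS:** Deformable templates; Local maxima; Modality constraints; Sieve estimation; Trigonometric polynomials

## 1. Introduction

A shape-constrained maximum likelihood estimate is useful only if the maximum can be found. For a monotone density this is easy, since the constraint is convex and the solution is explicit (Grenander 1956). Densities with a prescribed number of modes do not form a convex set.

Dasgupta et al. (2021) handle this constraint by warping a piecewise linear template, so that every parameter value gives exactly $M$ modes. They argue that the method scales well in $M$ because the template alone carries the constraint. They also report weaker performance beyond four modes, and attribute it to the optimizer and the basis. This raises the question of how much a better local optimizer could achieve.

### 1.1. Challenges and Current Literature

Dasgupta et al. (2021) note that their objective is not convex and use multiple starting points. Kim, Dasgupta, and Srivastava (2023) use a similar representation for regression. We know of no earlier analysis of the local maxima of either objective.

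The closest results concern Gaussian mixtures. Balanced two-component mixtures have a benign population landscape (Xu, Hsu, and Maleki 2016). Jin et al. (2016) construct particular mixtures of three or more components with bad local maxima. Chen et al. (2020) show that, for separated mixtures, local optima spend several fitted components on one true component, or one on several. Our traps involve a similar misallocation of modes.

The mechanism is different, however. An unused mode can have arbitrarily small height, so the cost of moving it tends to zero as $J$ grows. The direct lower bound on this cost is of order $J^{-3}$. That is also the order of our squared error in approximating the corners of a fit with too few modes. The direct bound is therefore too weak to establish a trap.

### 1.2. Proposed Results and Their Novelty

First, we show that traps occur for *every* true density satisfying three regularity assumptions, starting at $M=2$. Their number grows exponentially: it is at least $1,4,12,33,88$ for $M=2,\dots,6$.

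Second, we determine the order of the population barrier, which is $(\log J/J)^3$. The logarithmic factor makes the barrier dominate the approximation error.

Third, we transfer the lower bound to the sample likelihood. Dasgupta et al. (2021) take $J\asymp n^{1/(2\beta+1)}$ for smoothness $\beta$. For every $\beta\ge3/2$, this choice gives barriers of order at least $n^{(2\beta-2)/(2\beta+1)}(\log n)^3$.

### 1.3. Overview of the Approach

Let $J=2N$. The parameter space $\Theta$ consists of pairs $\theta=(q,y)$ in which

- $q$ is a real trigonometric polynomial of period 1 and degree at most $N$, with $\|q\|_2=1$;
- $y=(y_1,\dots,y_{2M-1})$ has positive entries summing to 1, with $y_1>y_2<y_3>\dots<y_{2M-1}$.

The template $g_y$ interpolates linearly the values $0,y_1,\dots,y_{2M-1},0$ at the points $a/(2M)$, $a=0,\dots,2M$. Set
$$\gamma(x)=\int_0^xq^2,\qquad p_\theta=\frac{g_y\circ\gamma}{\int_0^1g_y\circ\gamma}.$$
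This is the model in equations (4)–(6) of Dasgupta et al. (2021) with their Fourier basis. Their coefficient vectors parameterize all such $q$ except $q\equiv-1$, and their height ratios are $y_{a+1}/y_1$. As in their coefficient set, $q$ may have isolated zeros.

The *turning points* of $p_\theta$ are $b_a(\theta)=\gamma^{-1}(a/(2M))$ for $1\le a\le 2M-1$. They depend continuously on $q$. For independent observations $X_1,\dots,X_n$ from $p_0$, write
$$L_n(p)=\sum_i\log p(X_i),\qquad \ell(p)=\int p_0\log p,\qquad h(p,f)=\|\sqrt p-\sqrt f\|_2 .$$
We abbreviate $L_n(p_\theta)$ to $L_n(\theta)$, and likewise for $\ell$. Finally, put $\delta_J=(\log J/J)^3$.

In each trap, some true modes are flattened and the unused turning points are parked beside the remaining extrema. To repair the fit, a turning point must cross a slope of $p_0$. It brings along a segment on which $p_\theta$ moves in the wrong direction and $q^2$ has mass $1/(2M)$. A long segment fits poorly. A short one forces $q^2$ to change by a power of $J$, which takes a distance of order $\log J/J$.

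## 2. Geometric Description of the Traps

We make the following assumptions throughout.

- **Assumption 1:** $p_0\in C^3[0,1]$ is positive on $(0,1)$ and vanishes at 0 and 1.
- **Assumption 2:** $p_0$ has exactly $2M-1$ critical points $t_1<\dots<t_{2M-1}$ in $(0,1)$, where $M\ge2$, and $p_0''(t_a)\ne0$ for each $a$.
- **Assumption 3:** $\rho=\sqrt{|p_0'|}$ vanishes at 0 and 1, and $\rho'$ has bounded variation near these two points.

Assumptions 1 and 3 hold, for example, for $x^\alpha(1-x)^{\alpha'}$ times a smooth positive function on $[0,1]$, with $\alpha,\alpha'\ge3$.

We first remove $k$ modes from $p_0$. The construction combines persistence simplification (Edelsbrunner, Letscher, and Zomorodian 2002) with Grenander's concave majorant. For $k=0$ it returns $p_0$.

**Proposition 1.** *Let $0\le k\le M-1$ and $m=M-k$. There are points $0=\tau_0<\dots<\tau_{2m}=1$, the interior ones among the $t_a$, a Lipschitz density $p_k$, and a finite union $\Omega_k$ of disjoint open intervals, called flats, with the following properties.*

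1. *The density $p_k$ equals $p_0$ off $\Omega_k$ and is constant on each flat. The function $(-1)^{i-1}p_k$ is nondecreasing on $[\tau_{i-1},\tau_i]$.*
2. *No $\tau_i$ lies in $\overline{\Omega}_k$. The other $2k$ critical points lie in $\Omega_k$, and each flat contains a positive even number of them.*
3. *The function $\Phi(x)=\int_0^x(p_k-p_0)$ satisfies $(-1)^i\Phi\ge0$ on $[\tau_{i-1},\tau_i]$ and $|\Phi(x)|\le C\operatorname{dist}(x,\Omega_k^c)^2$.*

All proofs are in the supplementary materials.

Next we park the $2k$ unused turning points. Choose nonnegative integers $\nu_1,\dots,\nu_{2m-1}$ with sum $k$. Let $z\in\mathbb R^{2M-1}$ be the ordered vector in which $\tau_i$ appears $2\nu_i+1$ times. Denote the set of these vectors by $\mathcal Z_k$, and let $\mathcal Z=\bigcup_{k\ge1}\mathcal Z_k$. With $F_1=F_2=1$,
$$|\mathcal Z|=\sum_{k=1}^{M-1}\binom{2M-2-k}{k}=F_{2M-1}-1 .$$

Fix $r>0$ so small that the intervals $[t_a-3r,t_a+3r]$ are disjoint and lie in $(0,1)$. Require also that, for each $k$, those centered at the points $\tau_i$ avoid $\overline\Omega_k$. Define the *trap* and its *wall* by
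$$U_z=\{\theta:\|b(\theta)-z\|_\infty<r\},\qquad W_z=\{\theta:r\le\|b(\theta)-z\|_\infty\le2r\}.$$
The sets $U_z\cup W_z$ are disjoint for distinct $z$. Neither $\mathcal Z$ nor $r$ depends on $J$ or $n$.

## 3. Likelihood Barriers

### 3.1. Lower Bound

**Theorem 1.** *Under Assumptions 1–3, there are positive constants $c,C,J_0$, depending only on $p_0$, such that the following hold for every even $J\ge J_0$.*

*(a) For each $z\in\mathcal Z$, the set $U_z$ is nonempty, $h(p_\theta,p_0)\ge c$ on $U_z\cup W_z$, and*
$$\sup_{W_z}\ell\le\sup_{U_z}\ell-c\,\delta_J .$$

*(b) Suppose that $n\ge J$ and $J\log n\le c\,n\delta_J$. With probability at least $1-CJ^3/n$, every $z\in\mathcal Z$ satisfies*
$$\sup_{W_z}L_n\le\sup_{U_z}L_n-c\,n\delta_J,\qquad \sup_{U_z}L_n\le\sup_\Theta L_n-c\,n .$$

The condition in (b) holds for large $n$ whenever $J_0\le J=O(n^{1/4})$.

### 3.2. Matching Upper Bound

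**Theorem 2.** *Under Assumptions 1–3, there are $C,J_0$, depending only on $p_0$, with the following property. For every even $J\ge J_0$ and every $z\in\mathcal Z$, there is a continuous path $(\theta_t)_{0\le t\le1}$ in $\Theta$ with*
$$\theta_0\in U_z,\qquad h^2(p_{\theta_1},p_0)\le C\delta_J,\qquad \inf_t\ell(\theta_t)\ge\sup_{U_z}\ell-C\delta_J .$$

By Theorem 1(a), any path from $U_z$ to a small Hellinger neighborhood of $p_0$ crosses $W_z$. The lowest point of the best such path therefore lies below $\sup_{U_z}\ell$ by an amount of order exactly $\delta_J$.

## 4. Application to Local Search

Call a step *local* if it moves each turning point by at most $r$. Since $r$ is fixed, local steps need not shrink with $n$ or $J$, and they may change the heights arbitrarily.

**Corollary 1.** *The constants in Theorem 1 can be chosen so that, under the conditions of part (b), the following hold for all $z\in\mathcal Z$ with probability at least $1-CJ^3/n$.*

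1. *On the closure of $\Theta$, where the inequalities on the heights become weak, $L_n$ has a nonglobal local maximum with $\|b-z\|_\infty<r$.*
2. *A sequence of local steps that starts in $U_z$ and keeps $L_n>\sup_{U_z}L_n-cn\delta_J$ never leaves $U_z$.*
3. *Let $\Pi$ be the posterior for the uniform prior on $\Theta$. A Markov chain with local steps and invariant law $\Pi$, started from $\Pi(\cdot\mid U_z)$, leaves $U_z$ within $T$ steps with probability at most $Te^{-cn\delta_J}$.*

## 5. Discussion

Placing the modality constraint in the template does not remove it from the optimization. The search must still allocate $M$ modes among the features of the data, and local ascent cannot in general correct a wrong allocation. This supports the use of informed starting templates, which Dasgupta et al. (2021) found helpful in experiments.

The scope of the results is limited in several ways.

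- They concern the Fourier basis and large $J$. We have not computed $J_0$, so they do not directly cover the small dimensions used in the original simulations.
- The traps are distinct arrangements of turning points. For large $J$, their best population fits cluster around the $M-1$ densities $p_1,\dots,p_{M-1}$.
- We do not bound the probability that a particular starting rule enters a trap. Restarts and nonlocal moves may avoid the traps.
- The matching upper bound is proved for the population likelihood.

## Supplementary Materials

Below, $J$ is large, and $c,C$ denote positive constants that depend only on $p_0$ and may change from line to line.

### S1. Proof of Proposition 1

We choose the $\tau_i$ so that, on each $[\tau_{i-1},\tau_i]$, the density $p_0$ attains its minimum at the endpoint with even index and its maximum at the endpoint with odd index. For $k=0$, take all the critical points.

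Given such points with $m\ge2$, choose $i$ to minimize $|p_0(\tau_i)-p_0(\tau_{i-1})|$. Since $p_0$ vanishes only at 0 and 1, the first difference exceeds the second and the last exceeds the one before it. Hence $1<i<2m$. Delete $\tau_{i-1}$ and $\tau_i$. By minimality, both deleted heights lie between $p_0(\tau_{i-2})$ and $p_0(\tau_{i+1})$, so the property is preserved.

Let $P_0$ be the distribution function of $p_0$. On $[\tau_{i-1},\tau_i]$, let $P_k$ be its greatest convex minorant for odd $i$ and its least concave majorant for even $i$. Put $p_k=P_k'$ and $\Omega_k=\{P_k\ne P_0\}$. We treat even $i$, the other case being symmetric.

On a component $(v,v')$ of $\Omega_k$, the function $P_k$ is affine, with slope equal to the mean of $p_0$ there. If $v=\tau_{i-1}$, this mean would be at least the maximum $p_0(\tau_{i-1})$. That is impossible because $p_0$ is constant on no interval. Similarly $v'<\tau_i$.

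At an interior point $x$ with $P_k(x)=P_0(x)$, every supporting line of $P_k$ lies above $P_0$ and touches it, so it is the tangent of $P_0$. Thus $p_k(x)=p_0(x)$ and $p_0'(x)\le0$. The inequality is strict, since $P_0$ crosses its tangent at a nondegenerate critical point of $p_0$. Hence all deleted critical points lie in $\Omega_k$.

It also follows that $p_0(v)=p_0(v')$, with negative derivative at both points. Each flat therefore contains a positive even number of critical points, and there are finitely many flats. Finally, $\Phi=P_k-P_0$ has the stated sign, $\Phi'$ is Lipschitz, and $\Phi=\Phi'=0$ off $\Omega_k$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

#### S2.1. Preliminaries and Auxiliary Results

Fix $k\ge0$ and $z\in\mathcal Z_k$. Write $\Omega=\Omega_k$ and $d(x)=\operatorname{dist}(x,\Omega^c)$. Note that $p_0\le Cp_k$. For $\varphi$ Lipschitz on $\overline\Omega$, integration by parts gives
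$$\int(p_0-p_k)\varphi=\int_\Omega\Phi\,\varphi'. \tag{1}$$

Choose $\epsilon>0$ so that $\overline\Omega$ and all the $t_a$ lie in $(3\epsilon,1-3\epsilon)$. We call $[0,\epsilon]$ and $[1-\epsilon,1]$ the *tails*. We use four elementary facts.

**(P1)** Near $t_a$ we have $|\rho''(x)|\le C|x-t_a|^{-3/2}$. Hence the variation of $\rho'$ outside the $\eta$-neighborhoods of the $t_a$ is $O(\eta^{-1/2})$. It is $O(1)$ within $2\epsilon$ of the endpoints.

**(P2)** Let $K$ be even, with $\int K=1$, $\int|K|\le C$ and $\int x^2|K|\le Cw^2$. If $u$ is Lipschitz and periodic and $u'$ has variation $V$, then Taylor's formula gives
$$\|K*u-u\|_1\le CVw^2,\qquad\|K*u-u\|_\infty\le CVw,\qquad\|K*u-u\|_2^2\le CV^2w^3.$$

**(P3)** We have $|(\int_0^xu^2)^{1/2}-(\int_0^xv^2)^{1/2}|\le\|u-v\|_{L^2[0,x]}$, and likewise on $[x,1]$. Also, normalizing a nonnegative function at most doubles its Hellinger distance from a density.

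**(P4)** If $0<a\le Ab$ and $A\ge e$, then
$$a\log\frac ab-a+b\le C(\log A)(\sqrt a-\sqrt b)^2,\qquad a\log^2\frac ab\le C(\log A)^2(\sqrt a-\sqrt b)^2 .$$
To check this, treat $a\le4b$ and $a>4b$ separately.

The first lemma is the usual comparison inequality for a misspecified convex model (compare Patilea 2001).

**Lemma 1.** *For $\theta\in U_z\cup W_z$,*
$$\int p_0\sqrt{p_\theta/p_k}\le1-\tfrac12h^2(p_\theta,p_k),\qquad \ell(\theta)\le\ell(p_k)-h^2(p_\theta,p_k).$$
*If $k\ge1$, then also $h(p_\theta,p_0)\ge c$.*

*Proof.* An odd number of turning points lies within $2r$ of each interior $\tau_i$, and there are no others. So $(-1)^{i-1}p_\theta$ increases on every flat in $[\tau_{i-1},\tau_i]$. With $\varphi=\sqrt{p_\theta/p_k}$, the right side of (1) is therefore nonpositive. This gives the first inequality, and Jensen's inequality gives the second.

If $k\ge1$, some flat contains a fixed interval on which $p_0$ is strictly monotone in the direction opposite to $p_\theta$. On that interval, $\sqrt{p_0}$ has positive $L^2$ distance from the closed cone of functions monotone in the direction of $p_\theta$. ∎

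The next lemma combines the inequalities of Bernstein and Chebyshev (see Borwein and Erdélyi 1995). Arguments of this kind are standard for band-limited functions (compare Kovrijkine 2001).

**Lemma 2.** *Let $T$ be a real trigonometric polynomial of period 1 and degree at most $J$, with $|T|\le1$. Put $l=\lceil\log J\rceil$ and $R=l/(2\pi e^2J)$. If $\mu\ge1/J$ and $|T|\le\mu$ on $[x-R,x]$, then*
$$|T(x+s)|\le3\mu\,(eJ)^{2\sqrt{s/R}},\qquad0\le s\le R .$$

*Proof.* Bernstein's inequality gives $|T^{(l)}|\le(2\pi J)^l$. On $[x-R,x+R]$, the Taylor polynomial $Q$ of degree $l-1$ at $x$ therefore satisfies
$$|T-Q|\le(2\pi JR)^l/l!\le e^{-l}\le\mu.$$
By Chebyshev's inequality, a polynomial of degree at most $l$ that is bounded by 1 on $[-1,1]$ is bounded at $1+u$, for $u\ge0$, by $\cosh(l\operatorname{arccosh}(1+u))\le e^{l\sqrt{2u}}$. After rescaling, $|Q(x+s)|\le2\mu e^{2l\sqrt{s/R}}$. Now use $e^l\le eJ$. ∎

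**Lemma 3.** *There is $c_1>0$ such that $h^2(p_\theta,p_k)\ge c_1\delta_J$ for all $\theta\in W_z$.*

*Proof.* Write $p=p_\theta$. Some turning point $x_0$ satisfies $r\le|x_0-\tau_i|\le2r$ for an interior $\tau_i$. On $I=[x_0-r/2,x_0+r/2]$ we have $p_k=p_0$ and $|p_0'|\ge\kappa$, for a constant $\kappa>0$.

Put $w=R/(320M^2)$, so that $w^3\asymp\delta_J$. Suppose that $h^2(p,p_k)\le c_2w^3$. If $c_2$ is small enough, every subinterval of $I$ of length $w$ contains a *good* point, at which $|p-p_0|\le\kappa w/4$.

Consider any $[x,x+3w]\subset I$. Between good points in its first and last thirds, $p$ changes by at least $\kappa w/2$ in the direction of $p_0'$. One of the two monotone segments of $p$ adjacent to $x_0$ has the opposite direction, so its length is less than $3w$. Define
$$T(x)=\int_x^{x+3w}q^2.$$
This is a trigonometric polynomial of degree at most $J$, with $0\le T\le1$ and $\int_0^1T=3w$. Every monotone segment carries $q^2$-mass $1/(2M)$, so
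$$\max\{T(x_0-3w),T(x_0)\}\ge\frac1{2M}. \tag{2}$$

Call $x\in[x_0-r/4,x_0]$ *clear* if $(x-w,x+4w)$ contains no turning point. For clear $x$,
$$\kappa w/2\le|p(x+3w)-p(x)|\le Cw.$$
The upper bound follows from monotonicity and good points in $[x-w,x]$ and $[x+3w,x+4w]$. On each monotone segment, $|p'|$ is a constant multiple of $q^2$. Hence $T$ varies by at most a factor $C$ on each component of the clear set.

The points that are not clear are covered by at most $2M-1$ open intervals of length $5w$. The clear set thus has at most $2M$ components, and one of them, $[v_0,v_1]$, has length at least $r/(10M)$. Since $\int_0^1T=3w$, we have $T\le Cw$ on this component.

For $x\ge v_1$, let $\mu(x)=J^{-1}+\max_{[v_0,x]}T$. Across a clear component, $\mu$ grows by at most a factor $C$. By Lemma 2,
$$\mu(x+5w)\le4(eJ)^{1/(4M)}\mu(x).$$
We reach $x_0$ from $v_1$ with at most $2M$ steps of each kind. Therefore $\mu(x_0)\le CJ^{1/2}(w+J^{-1})$, which contradicts (2) for large $J$. ∎

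We now show that the trap contains a fit whose loss relative to $p_k$ is $o(\delta_J)$. Ordinary smoothing of $q$ changes the mass of $q^2$ by order $1/J$ at each edge of a flat, and this error spreads over the whole warp. We use a kernel that preserves the mass.

**Lemma 4.** *There is $\theta^*\in U_z$ such that*
$$h^2(p_{\theta^*},p_k)\le CJ^{-3},\qquad p_{\theta^*}(x)\ge cJ^{-32}\min(x,1-x),\qquad \ell(\theta^*)\ge\ell(p_k)-CJ^{-3}\log J .$$
*Moreover, $U_z$ contains every pair $(q,y)$, with $q$ of degree at most $N$, $\|q\|_2=1$ and $\sum y_a=1$, that lies within Euclidean distance $cJ^{-10}$ of $\theta^*$.*

*Proof. Step 1: the kernel.* Choose a real, even, smooth function $\widehat K$, supported in $[-1,1]$ and equal to 1 near 0, with
$$\int_{\mathbb R}\frac{\widehat K(\xi)^2-1}{\xi^2}\,d\xi=0.$$
To obtain one, start from a cutoff with values in $[0,1]$ and support in $[-1/2,1/2]$. Then add a suitable multiple of an even bump with disjoint support. Let $K(x)=\int\widehat K(\xi)e^{2\pi ix\xi}d\xi$.

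Put $H=1_{(0,\infty)}$ and $\psi=K*H-H$. Both $K$ and $\psi$ decrease rapidly. By Plancherel's theorem,
$$\|K*1_{[0,S]}\|_2^2-S=\int(\widehat K^2-1)\frac{\sin^2(\pi S\xi)}{\pi^2\xi^2}\,d\xi .$$
As $S\to\infty$, the left side tends to $2\int\{(K*H)^2-H\}$. The right side tends to zero by the Riemann–Lebesgue lemma. Thus
$$\int_{\mathbb R}(2H\psi+\psi^2)=0. \tag{3}$$

*Step 2: an ideal warp.* Put $\eta=J^{-3/4}$. Let $\chi$ be a smooth cutoff that is 0 within $\eta$ of the interior $\tau_i$ and 1 at distance at least $2\eta$ from them, with $|\chi^{(j)}|\le C\eta^{-j}$ for $j\le2$. On $[\tau_{i-1},\tau_i]$ define $A=C_i\rho\chi1_{\Omega^c}$, where $C_i\asymp1$ makes the integral of $A^2$ over this interval equal to $1/(2M)$.

Fix a smooth $\phi$ supported in $[-1/2,1/2]$ with $\|\phi\|_2=1$. Set
$$B(x)=\sum_i\sqrt{\frac{\nu_i}{M\eta}}\;\phi\Big(\frac{x-\tau_i}\eta\Big),\qquad q^\circ=A+B,\qquad\gamma^\circ(x)=\int_0^x(q^\circ)^2 .$$
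Then $\gamma^\circ(1)=1$. Let $g$ be the template with heights $p_k(z_a)$; rescaling the heights does not affect the resulting density.

On the support of $B$, the warp runs through constant segments of $g$. The cutoff removes mass $O(\eta^2)=O(J^{-3/2})$ from $\rho^2$. Consequently
$$g\circ\gamma^\circ=p_k\,\{1+O(J^{-3/2})\} \tag{4}$$
uniformly on $[0,1]$. Since $p_k$ varies by a fixed amount on each side of each interior $\tau_i$, we also have
$$\gamma^\circ(z_a-r)+c\le\frac a{2M}\le\gamma^\circ(z_a+r)-c\quad\text{for all }a. \tag{5}$$

*Step 3: smoothing.* Extend $q^\circ$ periodically, and let $\tilde q$ be its convolution with $NK(N\cdot)$. Then $\tilde q$ has degree at most $N$. Put $E=\tilde q-q^\circ$.

Because $J\eta=J^{1/4}$ and $\widehat K=1$ near 0, smoothing changes $B$ by $O(J^{-10})$ uniformly. The supports of $A$ and $B$ are at least $\eta/2$ apart, so $E=O(J^{-10})$ on the support of $B$.

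By Assumption 3, $A$ is continuous across $0\equiv1$. It jumps only at the boundary points $e$ of $\overline\Omega$. At each of them,
$$A(x)=\kappa_eH(\pm(x-e))+O(|x-e|)$$
for a bounded $\kappa_e$ and an appropriate sign. Subtracting periodic sawtooth functions removes these jumps. By (P1), the remainder has a derivative of variation $O(J^{3/8})$. The kernel reproduces linear functions, so (P2) gives, on $[0,1]$,
$$E(x)=\sum_e\kappa_e\psi(\pm N(x-e))+E_0(x),\qquad\|E_0\|_1\le CJ^{-3/2},\quad\|E_0\|_\infty\le C.$$

Insert this into $\tilde q^2-(q^\circ)^2=2AE+2BE+E^2$. Up to an $L^1$ error $O(J^{-3/2})$, the result is
$$\sum_e\kappa_e^2\,(2H\psi+\psi^2)(\pm N(x-e)).$$
By (3),
$$\Big|\int_0^x\tilde q^2-\gamma^\circ(x)\Big|\le CJ^{-3/2}+CJ^{-1}\sum_e(1+J|x-e|)^{-2}. \tag{6}$$
The right side has squared $L^2$ norm $O(J^{-3})$. Taking $x=1$ gives $\|\tilde q\|_2^2=1+O(J^{-3/2})$.

The rapid decay of $K$, together with (P1) and (P2), also gives
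$$\|E\|_{L^2(\text{tails})}^2\le CJ^{-3},\qquad|\tilde q(x)|\le C(1+Jd(x))^{-2}\quad(x\in\Omega). \tag{7}$$

*Step 4: the parameter.* Add $\pm J^{-10}$ to $\tilde q$ so that its absolute value at 0 is at least $J^{-10}$, and normalize it. Raise the odd-indexed heights by $J^{-10}$, and normalize them. This defines $\theta^*\in\Theta$. By (5) and (6), $\theta^*$ and the stated neighborhood lie in $U_z$.

Outside the tails $p_k\ge c$, and the Hellinger bound follows from (4) and (6). On the tails the template is linear, and the bound follows from (4), (7) and (P3).

Since $\|q\|_\infty^2\le J+1$, Bernstein's inequality gives $|q'|\le CJ^{3/2}$. Hence $|q|\ge cJ^{-10}$ within $J^{-12}$ of 0 and 1. This proves the lower bound on $p_{\theta^*}$, and shows that $p_k/p_{\theta^*}\le CJ^{32}$.

Finally, by (1),
$$\ell(p_k)-\ell(\theta^*)=\int p_k\log\frac{p_k}{p_{\theta^*}}-\int_\Omega\Phi\,(\log p_{\theta^*})' .$$
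The first term is $O(J^{-3}\log J)$ by (P4). The second is at most $C\int_\Omega d^2q^2$, which is $O(J^{-3})$ by (7). ∎

#### S2.2. Main Proof

Lemmas 1 and 3 give $\sup_{W_z}\ell\le\ell(p_k)-c_1\delta_J$. Lemma 4 gives $\sup_{U_z}\ell\ge\ell(p_k)-o(\delta_J)$. With the last assertion of Lemma 1, this proves part (a).

For part (b) we use a single-scale version of the bracketing argument of Wong and Shen (1995). Since $q^2\le J+1$,
$$\int g_y\circ\gamma\ge\frac1{J+1}\int g_y=\frac1{2M(J+1)}.$$
Both $g_y$ and the difference of two warps vanish at the endpoints. It follows directly that
$$|p_\theta(x)-p_{\theta'}(x)|\le CJ^3\|\theta-\theta'\|\min(x,1-x). \tag{8}$$
Hence any set of densities in the model contains an $n^{-2}$-net for the supremum norm with at most $e^{CJ\log n}$ elements.

For a net element $p$ from $W_z$, Lemmas 1 and 3 give
$$\mathbb E\prod_i\sqrt{\frac{p(X_i)+n^{-2}}{p_k(X_i)}}\le\Big(1-\frac{c_1\delta_J}2+\frac Cn\Big)^n\le Ce^{-c_1n\delta_J/2}.$$
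Take the constant in the condition $J\log n\le cn\delta_J$ small enough. Markov's inequality and a union bound then show that
$$\sup_{W_z}L_n\le L_n(p_k)-c_1n\delta_J/2 \tag{9}$$
except with probability $Ce^{-c_1n\delta_J/8}\le CJ^3/n$.

By Lemma 4 and (P4), $\log(p_k/p_{\theta^*})(X_1)$ has mean at most $CJ^{-3}\log J$ and second moment at most $CJ^{-3}(\log J)^2$. Chebyshev's inequality gives
$$L_n(\theta^*)\ge L_n(p_k)-c_1n\delta_J/4 \tag{10}$$
except with probability $CJ^3/n$. Together, (9) and (10) prove the first inequality in (b).

Apply the same net argument on $U_z$, with $p_0$ in place of $p_k$ and the bound $h(p,p_0)\ge c$. It gives $\sup_{U_z}L_n\le L_n(p_0)-cn$, except with probability $Ce^{-cn}$. Inequality (10) for $k=0$ gives $\sup_\Theta L_n\ge L_n(p_0)-Cn\delta_J$. This proves the second inequality for large $J$. A union bound over the finite set $\mathcal Z$ completes the proof. ∎

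*Proof of Corollary 1.* Work on the event just constructed. The function $L_n$ extends continuously to the compact closure of $\Theta$, with values in $[-\infty,\infty)$. The bounds of Theorem 1(b) extend too, since $b$ depends only on $q$. The maximum over $\{\|b-z\|_\infty\le2r\}$ is therefore attained in the open set $\{\|b-z\|_\infty<r\}$, and it is not global. This proves statement 1.

A local step that leaves $U_z$ lands in $W_z$. This proves statement 2.

For statement 3 we use the standard bottleneck argument (Jerrum 1992; Bandeira et al. 2023). At every time, the law of the chain is bounded by $\Pi/\Pi(U_z)$. The exit probability is thus at most $T\,\Pi(W_z)/\Pi(U_z)$.

By Lemma 4 and (8), the ball of radius $n^{-40}$ about $\theta^*$ lies in $U_z$, and $p_\theta\ge(1-1/n)p_{\theta^*}$ on it. Its prior mass is at least $e^{-CJ\log n}$. Hence (9) and (10) give
$$\Pi(W_z)/\Pi(U_z)\le\exp(CJ\log n-c_1n\delta_J/4)\le e^{-cn\delta_J}.\qquad∎$$

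### S3. Proof of Theorem 2

Let $z\in\mathcal Z_k$ with $k\ge1$. By Lemma 1, $\sup_{U_z}\ell\le\ell(p_k)$, so it suffices to keep $\ell$ above $\ell(p_k)-C\delta_J$. We first build a path on which turning points may coincide, and then approximate it within $\Theta$.

*Step 1: an ideal path.* Call an ordered vector $\zeta\in[t_1,t_{2M-1}]^{2M-1}$ *compatible* with $f$ if
$$(-1)^{\#\{a:\zeta_a<x\}}f'(x)\ge0\quad\text{for almost every }x.$$
The vector $z$ consists of the interior $\tau_i$ and $k$ coincident pairs, and it is compatible with $p_k$. Moving a coincident pair and reordering the entries preserves compatibility. So does moving one entry within a flat.

By Proposition 1(2), these moves take $z$ continuously to $(t_1,\dots,t_{2M-1})$. That vector is compatible with both $p_k$ and $p_0$, because $p_k'=p_0'1_{\Omega^c}$ almost everywhere. Keeping it fixed, let
$$f=(1-s)p_k+sp_0$$
as $s$ increases from 0 to 1. We obtain a continuous path of compatible pairs $(\zeta,f)$, with $s=0$ during its first part. Put $\sigma=\sqrt{|f'|}$, which equals $\sqrt s\,\rho$ on $\Omega$ and $\rho$ elsewhere.

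*Step 2: a localized kernel.* Let $l=\lceil20\log J\rceil$ and $w=l/N$, so that $w^3\asymp\delta_J$. Let $G$ be the density of a sum of $l$ independent uniform variables on $[-1/N,1/N]$. It is supported in $[-w,w]$, and
$$\sum_{j\in\mathbb Z,\ |j|>N}|\widehat G(j)|\le\sum_{|j|>N}\Big(\frac N{2\pi|j|}\Big)^l\le J^{-30}. \tag{11}$$
A *bump of mass $\alpha$* is a translate of $\sqrt\alpha\,G/\|G\|_2$.

*Step 3: matching the masses.* Let $0=e_0<e_1<\dots$ list the points $0$ and $1$, the $t_a$, and the endpoints of the flats. Put $\zeta_0=0$ and $\zeta_{2M}=1$. Order all labels $(a,j,\pm)$ lexicographically, where $1\le a\le2M$, $j$ ranges over the indices of the $e_j$, and $-$ precedes $+$. Let $D$ be two more than twice the number of labels.

Whenever $[\zeta_{a-1},\zeta_a]\cap[e_{j-1},e_j]=[v,v']$ has positive length, let $\bar v$ be its midpoint and define
$$u_{aj}=G*\big(\sigma1_{[v+Dw,\,v'-Dw]}\big),$$
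$$\alpha^-=\Big(\int_v^{\bar v}(\sigma^2-u_{aj}^2)\Big)_+,\qquad\alpha^+=\Big(\int_{\bar v}^{v'}(\sigma^2-u_{aj}^2)\Big)_+ .$$
Here $u_{aj}=0$ if $v'-v\le2Dw$.

By (P1) and (P2), the integral of $|u_{aj}^2-\sigma^2|$ is $O(w^{3/2})$ over $[v+(D+1)w,\,v'-(D+1)w]$ and $O(w)$ over $[v,v']$. In particular, $\alpha^\pm=O(w)$.

Taking positive parts changes the two integrals by only $O(w^2)$. This is trivial if $u_{aj}=0$. Otherwise it follows from Jensen's inequality $u_{aj}^2\le G*(\sigma^21_{[v,v']})$, because $G$ is even and $\sigma^2$ is Lipschitz on $[\bar v-w,\bar v+w]$.

Now introduce the following bumps:

- one with label $(a,j,-)$, base point $v$, and mass $\alpha^-$;
- one with label $(a,j,+)$, base point $v'$, and mass $\alpha^+$;
- for each $a\ge2$, one with label $(a,0,+)$, base point $\zeta_{a-1}$, and mass $w^3$.

Center each bump at its base point plus $2w$ times the rank of its label. As an exception, replace the two bumps based at 0 and 1 by bumps of mass $w^3$ centered at $w$ and $1-w$. Since $\rho(x)\le C\min(x,1-x)$, this changes their masses by $O(w^{3/2})$.

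Let $u_a$ be the sum of the $u_{aj}$ and the bumps with first index $a$. The supports of all these summands have disjoint interiors, and those of $u_a$ precede those of $u_{a+1}$. We have $m_a:=\int u_a^2\ge w^3$. Each $u_a$ is continuous in $L^2$ along the path, because $\alpha^\pm\to0$ as $v'-v\to0$. The estimates above give
$$\Big|\int_0^xu_a^2-\int_0^x\sigma^21_{[\zeta_{a-1},\zeta_a]}\Big|\le Cw^{3/2}+Cw\,1_{\mathcal N}(x), \tag{12}$$
where $\mathcal N$ is the $(D+1)w$-neighborhood of all the points $\zeta_{a'}$ and $e_j$.

*Step 4: the path in $\Theta$.* Set
$$q^\circ=\sum_a\frac{u_a}{\sqrt{2Mm_a}},\qquad\gamma^\circ(x)=\int_0^x(q^\circ)^2.$$
Let $g$ be the template with heights $\sum_{a'\le a}(-1)^{a'-1}m_{a'}$ for $1\le a\le2M-1$. These heights alternate strictly. They equal $f(\zeta_a)+O(w^{3/2})$, so they are bounded below by a positive constant. The function $\tilde p=g\circ\gamma^\circ$ satisfies
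$$\tilde p\,'=\sum_{a<2M}(-1)^{a-1}u_a^2-\{1+O(w^{3/2})\}\,u_{2M}^2, \tag{13}$$
where the factor in braces does not depend on $x$.

The function $q^\circ$ is the convolution of $G$ with a measure of total mass $O(w^{-3/2})$. By (11), its Fourier partial sum of degree $N$ is uniformly within $J^{-28}$ of it. Add $J^{-10}$ to this partial sum and normalize, obtaining $q\ge cJ^{-10}$.

With the normalized heights, this defines a continuous path in $\Theta$. Its unnormalized densities are uniformly within $CJ^{-10}$ of $\tilde p$. When $\zeta=z$ and $s=0$, (12) implies (5), so the path starts in $U_z$.

*Step 5: the likelihood along the path.* Let $p$ be a density on the path. Outside the tails $f\ge c$, so (12) and (13) bound the integral of $(\sqrt{\tilde p}-\sqrt f)^2$ there by $Cw^3$.

On the left tail, $\|u_1-\rho\|_{L^2[0,\epsilon]}^2\le Cw^3$, by (P2) and the bound $\rho(x)\le Cx$. Hence $|\sqrt{\tilde p}-\sqrt f|\le Cw^{3/2}$ there, by (P3). The right tail is symmetric. Thus
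$$h^2(p,f)\le Cw^3,$$
which at $s=1$ gives the required bound on the endpoint of the path.

The two exceptional bumps ensure that $\tilde p\ge cw^3$ on $[2w,1-2w]$. With the preceding estimates, this gives $f/p\le C$ on that interval. On its complement, $f$ has mass $O(w^4)$ and $f/p\le CJ^{20}$. By (P4),
$$\int f\log(f/p)\le Cw^3+Cw^4\log J\le Cw^3. \tag{14}$$

Next, (13) implies
$$\int_\Omega d^2\,|\tilde p\,'-f'|\le C(w^3+sw). \tag{15}$$
To see this, consider the sources of error in turn. Intervals $[v,v']$ outside $\Omega$ affect $\Omega$ only through bumps of mass $O(w)$, on which $d=O(w)$. The added bumps have mass $w^3$. For intervals inside $\overline\Omega$, the quantities $\sigma^2$, $u_{aj}^2$ and $\alpha^\pm$ all carry a factor $s$, so their $L^1$ error is $O(sw)$. The factor in (13) contributes $O(w^{3/2}(s+w^3))$.

On $\Omega$ we have $f\ge c$, $|f'|\le Cs$ and $|\tilde p-f|\le Cw$. Therefore (1) and (15) give
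$$\Big|\int(p_0-p_k)\log(f/\tilde p)\Big|\le C(w^3+sw).$$
Replacing $\tilde p$ by $p$ changes this integral by $O(J^{-10})$, since the normalizing constant cancels against $\int(p_0-p_k)=0$. With (14), we obtain
$$\ell(f)-\ell(p)=\int f\log\frac fp+(1-s)\int(p_0-p_k)\log\frac fp\le C(w^3+sw).$$

Finally, concavity gives $\ell(f)\ge\ell(p_k)+s\{\ell(p_0)-\ell(p_k)\}$. The difference in braces is a positive constant, so it exceeds $Cw$ for large $J$. Hence $\ell(p)\ge\ell(p_k)-C\delta_J$ along the entire path. ∎
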